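# Replanning without Hindsight: Optimal Competitive Ratios for Adaptive Re-Planning in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A model predictive controller can save computation by reusing its plan until a trigger asks for a new one. We ask how much such a trigger loses against the best replanning schedule chosen in hindsight, counting both control cost and computation. We determine the optimal ratio, up to constant factors, for every stabilizable linear system with positive definite quadratic costs and arbitrary prediction errors. For planning horizon $k$, the ratio is constant for stable systems and $k/\log k$ for exponentially unstable ones. On the stability boundary, it is $\log k/\log\log k$ when the largest marginal Jordan block has size $r=1$, and $k^{1-1/(2r-1)}$ when $r\ge2$. One rule attains all four rates: replan with probability proportional to the squared deviation. On the boundary, fixed thresholds and the adaptive threshold of AdaReP are polynomially worse, with best ratio $k^{1-1/(2r)}$. A deterministic threshold is optimal if it *rises* with the current noise level. Starting plans from a filtered state lowers the ratio to $\log k/\log\log k$ for every $r$, which is optimal among all open-loop planners.

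## 1 Introduction

Model predictive control (MPC) with a learned world model spends most of its computation on replanning. Cheng et al. (2026) study three ways to do less of it: a fixed period, a fixed threshold on the deviation from the plan, and their method AdaReP, which lowers the threshold when prediction error or dynamics sensitivity is high. Building on Lin et al. (2022), they bound the dynamic regret of each. Musavi et al. (2026) derive an update rule from a regret bound in time-varying MDPs. Zhang et al. (2026) test timing rules empirically against random and shuffled schedules.

These guarantees do not say whether the replans were needed. On the same prediction errors, another schedule might achieve the same cost with far fewer plans. Classical comparisons in event-triggered control do not settle this either, since their benchmark is periodic sampling, under stochastic noise (Åström & Bernhardsson, 2002) or in worst-case gain (Antunes & Hespanha, 2023). We therefore ask: **how close can a trigger come to the best schedule in hindsight, and does an adaptive threshold get there?**

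Our **key observation** is that a new plan starts from the current measurement, including any transient error in it. The dynamics then amplify that error and force another replan. A good trigger must choose a quiet moment. A threshold that falls with the prediction error does the opposite.

We make three contributions:

- We determine the optimal competitive ratio of replanning triggers from the spectrum of the system. To our knowledge, no such upper or lower bound was known for MPC replanning.
- We find the exact order of the best fixed period, the best fixed threshold and the best tuning of AdaReP.
- We give an optimal randomized trigger and an optimal deterministic trigger. On the stability boundary, we also give an optimal planner.

## 2 Preliminaries

**Model Predictive Control.** Consider the system and cost

$$x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0\in\mathbb R^n,\qquad \mathrm{cost}=\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T .$$

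Here $(A,B)$ is stabilizable, $Q,R\succ0$, and $P$ is the stabilizing Riccati solution. Let $K$ be the LQR gain, so that $F=A-BK$ is stable. The world model predicts $Ax_t+Bu_t$. Its errors $w_t$ form an arbitrary sequence, fixed in advance and unknown to the controller.

A plan made at time $s$ solves the model's problem over $\min(k,T-s)$ steps, starting from $x_s$, with terminal cost $P$. Its states are $y_t=F^{t-s}x_s$ and its inputs are $-Ky_t$. These inputs are executed open loop until the next plan is made.

**Definition 2.1 (Schedules and triggers).** A *schedule* is a set $S\subseteq\{0,\dots,T-1\}$ of planning times such that $0\in S$ and consecutive elements of $S\cup\{T\}$ differ by at most $k$. For $1\le t\le T$, let $p(t)=\max\{s\in S:s<t\}$. The *deviation* is
$$d_t=x_t-F^{t-p(t)}x_{p(t)}.$$
A *trigger* decides whether $t\in S$ after seeing $x_0,\dots,x_t$, possibly at random. It must replan when its plan expires, that is, when $t-p(t)=k$.

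**Measuring Performance and Computation.** We charge a price $c>0$ for the model evaluations of one plan, and set $J(S)=\mathrm{cost}(S)+c|S|$. This is the Lagrangian form of the goal of Cheng et al., which is to minimize model evaluations under a regret constraint. The *competitive ratio* is

$$\mathrm{CR}(\mathsf{ALG})=\sup_{T,\,w}\ \frac{\mathbb E\,J(\mathsf{ALG})}{\min_S J(S)} .$$

Dividing all signals by $\sqrt c$ reduces to $c=1$. If $B$ has rank $n$, all our results on triggers also hold with dynamic regret in place of cost (Lemma A.1).

**Measuring Dynamics Sensitivity.** Let $\rho$ be the spectral radius of $A$. When $\rho=1$, let $r$ be the largest size of a Jordan block whose eigenvalue has modulus one. A velocity-controlled point has $r=1$, and a force-controlled mass has $r=2$. Define

$$\kappa=\begin{cases}1&\rho<1,\\ \log k/\log\log k&\rho=1,\ r=1,\\ k^{1-1/(2r-1)}&\rho=1,\ r\ge2,\\ k/\log k&\rho>1.\end{cases}$$

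## 3 Methodology

### 3.1 Theoretical Analysis

Cheng et al. consider the following triggers.

- $\mathsf{MPC}_k^m$ replans every $m$ steps.
- $\mathsf{MPC}_{k,\epsilon}$ replans when $|d_t|>\epsilon$.
- $\mathsf{MPC}_{AR}$ (AdaReP) replans when $|d_t|>\epsilon_0\exp(-\alpha_L\widehat L_t-\alpha_\delta\delta_t)$, where $\alpha_L,\alpha_\delta\ge0$. Here $\delta_t$ and $\widehat L_t$ are sliding averages of the prediction error norm and of a sensitivity estimate.

Table 1 compares them with the optimum. Formal statements are in Appendix A and proofs are in Appendix B.

**Table 1: Competitive ratios.** Each entry is both an upper and a lower bound, up to factors independent of $k$. Parameters are tuned optimally for the system and horizon.

| Algorithm | Reference | $\rho<1$ | $\rho=1,\ r=1$ | $\rho=1,\ r\ge2$ | $\rho>1$ |
|:--|:--|:-:|:-:|:-:|:-:|
| $\mathsf{MPC}_k^m$ | Theorem A.8 | $1$ | $k^{2/3}$ | $k^{1-\frac1{2r+1}}$ | $\frac{k}{\log k}$ |
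| $\mathsf{MPC}_{k,\epsilon}$, $\mathsf{MPC}_{AR}$ | Theorem A.9 | $1$ | $k^{1/2}$ | $k^{1-\frac1{2r}}$ | $\frac{k}{\log k}$ |
| Best trigger | Theorems A.5–A.7 | $1$ | $\frac{\log k}{\log\log k}$ | $k^{1-\frac1{2r-1}}$ | $\frac{k}{\log k}$ |
| Best trigger and planner | Theorem A.10 | $1$ | $\frac{\log k}{\log\log k}$ | $\frac{\log k}{\log\log k}$ | not treated |

### 3.2 Optimal Replanning Mechanisms

**Algorithm 1 ($\mathsf{MPC}_{\rm rand}$).** At time $t$, replan with probability $\min\{1,|d_t|^2/c\}$, and always when the plan expires.

This trigger uses only the deviation and the price. It is the rule of Meyerson (2001) for online facility location, a problem whose optimal ratio on $N$ requests is $\Theta(\log N/\log\log N)$ (Fotakis, 2008). Replanning differs in two ways. Only the latest plan is usable, and the error in its starting point is propagated by the powers of $A$. Also related is the online tracking problem of Yi & Zhang (2009), where the sender transmits freely chosen values under a hard error tolerance.

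Our deterministic methods estimate the transient error. Take $c=1$, and define the observable signal
$$z_0=0,\qquad z_{t+1}=Az_t+w_t .$$
Divide the times $1,\dots,T$ online into *epochs*. Within an epoch, renumber the steps $j=1,2,\dots$ and set

$$\mathcal L_j(\theta)=\sum_{i=1}^j|z_i-A^{i-1}\theta|^2,\quad \theta_j=\arg\min\mathcal L_j,\quad V_j=\mathcal L_j(\theta_j),\quad e_j=z_j-A^{j-1}\theta_j .$$

The epoch *closes* at the first $j$ with $V_j>1$ or $j=k$. Its other steps are *interior*. The following quantities can be precomputed:

$$G_j=\sum_{i=0}^{j-1}(A^i)^\top A^i,\qquad \eta_j=\|A^{j-1}G_j^{-1/2}\|^2,\qquad \Lambda=1+\log k+\log\det G_k .$$

**Algorithm 2 ($\mathsf{MPC}_{\rm res}$).** Replan at every closing step. At an interior step $j$, replan if
$$|d_j|^2>\kappa\, b_j,\qquad\text{where } b_j=|e_j|^2+\eta_j/\Lambda+1/k .$$

**Algorithm 3 ($\mathsf{MPC}_{\rm filt}$).** Let $M=\sqrt{\log k}$.

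1. At time $0$ and at every closing step, plan from the measured state.
2. At step $j=1$ of an epoch, and at each later interior step $j$ with $G_j\not\preceq MG_s$, plan from the filtered state $x_j-e_j$. Here $s$ is the last planning step.

The switching test in Algorithm 3 and our determinant estimates are borrowed from linear bandits (Abbasi-Yadkori et al., 2011). Starting a nominal plan away from the measured state is familiar from tube MPC (Mayne et al., 2005).

## 4 Analysis and Discussions

**The direction of adaptation matters.** On the stability boundary, no deterministic trigger that is monotone in the observed errors improves on the order of a fixed threshold. Algorithm 2 does improve on it, because a large residual $|e_j|$ postpones the replan. For a single integrator, the ratio falls from $\sqrt k$ to $\log k/\log\log k$.

**The hard errors look like perception noise.** If an exactly modeled system is observed with additive noise $z_t$, its apparent prediction errors are $w_t=z_{t+1}-Az_t$. Theorems A.5 and A.9 are driven by small noise of this form. This agrees qualitatively with an experiment of Cheng et al., in which corrupting the images of an accurate simulator erodes the savings of AdaReP.

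**The starting state can matter more than the timing.** For a double integrator, the best period gives $k^{4/5}$, the best fixed threshold gives $k^{3/4}$, and the best trigger gives $k^{2/3}$. Planning from a filtered state gives $\log k/\log\log k$.

## 5 Conclusion

For linear-quadratic MPC, the growth in $k$ of the price of deciding online when to replan is fixed by the spectral radius and the marginal Jordan structure. Off the stability boundary, a tuned period already has the optimal order. On it, periods, monotone thresholds and general triggers are separated by polynomial factors, and a one-line randomized rule is optimal among triggers.

## A Theoretical Analysis

### A.1 Assumptions and Notations

We take $c=1$ and $k$ sufficiently large. Constants in $O,\Omega,\Theta,\lesssim,\asymp$ depend only on $(A,B,Q,R)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for operator norms and for $\ell_2$ norms of sequences.

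Let $\gamma(j)=\|A^j\|^2$. By the Jordan form, $\gamma$ is summable if $\rho<1$, and $\gamma(j)\lesssim j^{2r-2}$ for $j\ge1$ if $\rho=1$.

The plan and the system receive the same inputs, so

$$d_t=D(p(t),t),\qquad D(s,t):=\sum_{i=s}^{t-1}A^{t-1-i}w_i=z_t-A^{t-s}z_s. \tag{1}$$

The function $D$ does not depend on the schedule. Define
$$\Phi(S)=|S|+\sum_{t=1}^T|d_t|^2 .$$
Let $S^*$ minimize $\Phi$, with value $\Phi^*$, last-plan function $p^*$ and deviations $d_t^*$. Write $a_t=|d^*_t|^2$. Note that $\max\{1,T/k\}\le|S^*|\le\Phi^*$.

### A.2 Deviation Analysis

The first lemma lets us work with $\Phi$ in place of $J$.

**Lemma A.1.** *Every schedule satisfies $\mathrm{cost}(S)\asymp\|d\|^2$, and hence $J(S)\asymp\Phi(S)$. If $B$ has rank $n$, its dynamic regret $\mathrm{cost}(S)-\min_u\mathrm{cost}(u)$ is also $\asymp\|d\|^2$. For every $B$,*

$$\|w\|^2\lesssim\Phi^*,\qquad \Phi(S)\lesssim\Phi^*+|S|+\sum_{0<t<T,\ t\notin S}|d_t|^2. \tag{2}$$

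Call an interval $I$ *quiet* if $|I|<k$, $p^*$ is constant on $I$, and $\sum_{t\in I}a_t\le1$.

**Lemma A.2.** *The set $\{1,\dots,T\}$ splits into at most $\Phi^*$ quiet intervals and at most $\Phi^*$ single steps. For $s<t$ in a quiet interval,*

$$|D(s,t)|^2\le4\max\{a_t,\ \gamma(t-s)a_s\}. \tag{3}$$

**Lemma A.3.** *There are at most $2\Phi^*$ epochs. Within an epoch, with $V_0=0$ and $s\le t$,*

$$|e_t|^2\le V_t-V_{t-1},\qquad(\theta_t-\theta_s)^\top G_s(\theta_t-\theta_s)\le V_t-V_s. \tag{4}$$

*The sum of $b_j$ over the interior steps of an epoch is at most $3$.*

The rate $\kappa$ enters through the following count. For $N\le k$, let $\Gamma_N$ be the maximum of $\prod_{i=1}^N\gamma(\tau_i)$ over positive integers with $\sum_i\tau_i\le k$. For $N>k$, let $\Gamma_N=0$.

**Lemma A.4.** *Let $\rho\ge1$. For every constant $C_0>0$ there is a constant $C_1\ge1$ such that*
$$\Gamma_N(C_0/\kappa)^N<e^{-C_0\Lambda}\qquad\text{for all }N\ge C_1\kappa .$$

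### A.3 Competitive Analysis for General Triggers

**Theorem A.5.** *Every trigger, deterministic or randomized, has $\mathrm{CR}=\Omega(\kappa)$.*

**Theorem A.6.** *For every system, $\mathrm{CR}(\mathsf{MPC}_{\rm rand})=O(\kappa)$.*

**Theorem A.7.** *If $\rho\ge1$, then $\mathrm{CR}(\mathsf{MPC}_{\rm res})=O(\kappa)$.*

### A.4 Competitive Analysis for Periods and Thresholds

**Theorem A.8.** *If $\rho=1$, then $\mathrm{CR}(\mathsf{MPC}_k^m)\asymp k/m+m^{2r}$, whose minimum over $m$ is $\Theta(k^{1-1/(2r+1)})$. If $\rho\ne1$, the best period has ratio $\Theta(\kappa)$.*

Call a deterministic trigger *monotone* if the following holds for every history up to time $t-1$. If it replans on one observation $x_t$, it also replans on every observation for which both $|d_t|$ and $|w_{t-1}|$ are at least as large. Periods, fixed thresholds and thresholds on the accumulated squared deviation are monotone. AdaReP is monotone when $\alpha_L=0$, and also when $\widehat L_t$ is the true sensitivity, which is constant here.

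AdaReP's empirical estimate of sensitivity is the state change per unit of applied input. In our coordinates it equals $|x_t-x_{t-1}|/|\bar u+u_{t-1}|$, where $\bar u$ is the known input at the operating point, such as gravity compensation. No other quantity in the problem depends on $\bar u$. For this version of AdaReP, the supremum defining $\mathrm{CR}$ also ranges over $\bar u$.

**Theorem A.9.** *Let $\rho=1$. Every monotone trigger, and AdaReP with any parameters and window size, has $\mathrm{CR}=\Omega(k^{1-1/(2r)})$. A suitable fixed threshold attains this order. If $\rho\ne1$, a suitable fixed threshold attains $O(\kappa)$.*

### A.5 Competitive Analysis for General Planners

A *general planner* pays $1$ per plan and chooses its planning times online. At each of them it commits to an arbitrary open-loop sequence of at most $k$ inputs, computed from past observations and its own randomness. The benchmark remains $\min_SJ(S)$.

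**Theorem A.10.** *Let $\rho=1$. Then $\mathrm{CR}(\mathsf{MPC}_{\rm filt})=O(\log k/\log\log k)$, and every general planner has $\mathrm{CR}=\Omega(\log k/\log\log k)$.*

The lower bounds in Theorems A.5, A.9 and A.10 use blocks that can be repeated indefinitely. They therefore persist if an additive term independent of $T$ is allowed.

## B Technical Proof

### B.1 Proofs of the Lemmas

*Proof of Lemma A.1.* Let $C_F=\sum_{j\ge0}\|F^j\|<\infty$. Summing over the steps of each plan gives
$$\|x-d\|\le C_F\|x\|,\qquad\|u\|\le\|K\|C_F\|x\|.$$
Unrolling the definition of $d_t$ gives $x_t=d_t+\sum_{s\in S,\,0<s<t}F^{t-s}d_s$. Young's inequality then yields $\|x\|\le C_F\|d\|$. Since $P,Q,R\succ0$, we obtain $\mathrm{cost}(S)\asymp\|x\|^2\asymp\|d\|^2$.

By (1), $d_t=w_{t-1}$ if $t-1\in S$, and $d_t=Ad_{t-1}+w_{t-1}$ otherwise. Applied to $S^*$, this gives the first part of (2). Applied to $S$, it gives the second.

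Now let $B$ have rank $n$. Regret is at most cost, so only its lower bound remains. Let $(x^\circ,u^\circ)$ be the clairvoyant optimum. The cost is quadratic in $u$ and stationary at $u^\circ$, so the regret is $\asymp\|x-x^\circ\|^2+\|u-u^\circ\|^2$. The optimum has costates satisfying
$$\pi_T=Px_T^\circ,\qquad \pi_t=Qx_t^\circ+A^\top\pi_{t+1},\qquad Ru^\circ_{t-1}=-B^\top\pi_t .$$
Put $\mu_t=P(x_t-d_t)-\pi_t$. The Riccati identity $RK=B^\top PF$ gives $B^\top\mu_t=-R(u_{t-1}-u^\circ_{t-1})$, so $\|\mu\|\lesssim\|u-u^\circ\|$. The identity $P=Q+A^\top PF$ gives, for $0<t<T$,

$$\mu_t-A^\top\mu_{t+1}=Q(x_t-x_t^\circ)-\begin{cases}Qd_t&t\notin S,\\Pd_t&t\in S.\end{cases}$$

Also $\mu_T=P(x_T-x_T^\circ)-Pd_T$. Hence $\|d\|\lesssim\|x-x^\circ\|+\|u-u^\circ\|$. $\square$

*Proof of Lemma A.2.* Scan each maximal interval on which $p^*$ is constant. End a piece when its sum of $a_t$ first exceeds $1$, or when the interval ends. This produces at most $\sum_ta_t+|S^*|=\Phi^*$ pieces. Removing the last step of a piece leaves a quiet interval, possibly empty. Within it, (1) gives $D(s,t)=d_t^*-A^{t-s}d_s^*$, which implies (3). $\square$

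*Proof of Lemma A.3.* At most $T/k\le|S^*|$ epochs have length $k$, and at most one is unfinished. The function $p^*$ is nonconstant on at most $|S^*|-1$ epochs. Every other epoch closes with $V_j>1$ and has constant $p^*$. On it, $d^*_i=z_i-A^{i-1}\theta$ for a single vector $\theta$, so its sum of $a_t$ is at least $V_j>1$. The total is at most $2|S^*|+\sum_ta_t\le2\Phi^*$.

The first part of (4) follows from $V_t=\mathcal L_{t-1}(\theta_t)+|e_t|^2$. The second follows from $\mathcal L_s(\theta_t)\le V_t$ and the identity

$$\mathcal L_s(\theta)=V_s+(\theta-\theta_s)^\top G_s(\theta-\theta_s). \tag{5}$$

For $j\ge2$ we have $G_{j-1}=G_j-(A^{j-1})^\top A^{j-1}$, so $\det G_{j-1}\le(1-\eta_j)\det G_j$. Thus $\eta_j\le\log\det G_j-\log\det G_{j-1}$. Since $\eta_1=1$ and $G_1=I$, we get $\sum_{j\le k}\eta_j\le\Lambda$. Each of the three terms of $b_j$ therefore sums to at most $1$ over the interior steps. $\square$

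*Proof of Lemma A.4.* We have $\Lambda=O(\log k)$ if $\rho=1$, and $\Lambda=O(k)$ if $\rho>1$. Let $N\ge C_1\kappa$.

- If $\rho=1$ and $r=1$, then $\Gamma_N\le C^N$. The left side is at most $\kappa^{-N/2}$, and $\kappa\log\kappa\sim\log k$.
- If $\rho>1$, then $\Gamma_N\le\|A\|^{2k}$. The left side is at most $\|A\|^{2k}\kappa^{-N/2}$, and $\kappa\log\kappa\sim k$.
- If $\rho=1$ and $r\ge2$, the AM–GM inequality gives $\Gamma_N\le(C(k/N)^{2r-2})^N$. Since $(k/\kappa)^{2r-2}=\kappa$, the left side is at most $(CC_0/C_1^{2r-2})^N$, and $N$ is at least a positive power of $k$.

In each case a large enough $C_1$ suffices. $\square$

### B.2 Proof of the General Lower Bound

**An expanding direction.** Let $\rho\ge1$, and choose a Jordan basis closed under conjugation. Take a block with eigenvalue $\lambda$ of modulus $\rho$, and of size $r$ if $\rho=1$. Let $h$ generate its Jordan chain, with $h$ real if $\lambda$ is real. Scale $h$ so that $v=\operatorname{Re}h$ is a unit vector.

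The coordinate of $A^jv$ along $h$ has modulus at least $\rho^j/2$. If $\rho=1$, its coordinate along $(A-\lambda I)^{r-1}h$ has modulus at least $\frac12\binom j{r-1}$. So there is $c_0\in(0,1]$ such that, for all $j\ge1$,

$$|A^jv|^2\ge g(j):=\begin{cases}c_0j^{2r-2}&\rho=1,\\c_0\rho^{2j}&\rho>1.\end{cases}$$

Put $W(\tau)=\sum_{j=1}^\tau g(j)$. Since $g$ is nondecreasing, the sum of $|A^jv|^2$ over any $\tau$ distinct positive integers $j$ is at least $W(\tau)$.

*Proof of Theorem A.5.* The case $\rho<1$ is trivial. Otherwise, choose window lengths $\tau_1,\dots,\tau_N$ and noise levels $\sigma_0\ge\dots\ge\sigma_N>0$ as follows.

- If $\rho=1$ and $r=1$, take $N=\lfloor\log k/(2\log\log k)\rfloor$, $\tau_i=N^i$ and $\sigma_i^2=N^{-i-1}$.
- Otherwise, let $\tau$ be minimal with $W(\tau)\ge k$. Take $\tau_i=\tau$, $\sigma_i^2=1/k$ and $N=\lfloor(k-2)/\tau\rfloor$.

In both cases $N\asymp\kappa$, and for large $k$,

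$$\sum_i\tau_i\le k-2,\qquad\sum_i\sigma_i^2\tau_i\le1,\qquad\sigma_i^2\tau_i\le\frac{c_0}4,\qquad\sigma_{i-1}^2W(\tau_i)\ge c_0. \tag{6}$$

We concatenate independent blocks of length $k$. Shift time so that the current block starts at $0$. Prescribing $\zeta_t=D(0,t)$ for $1\le t\le k$ determines its errors. Place consecutive windows $I_1,\dots,I_N$ of lengths $\tau_i$, starting at time $2$. Draw a uniform bit $\beta\in\{0,1\}$ and set

$$\zeta_1=v,\qquad\zeta_t=\beta A^{t-1}v+\sigma_iv\quad(t\in I_i).$$

After the last window, set $\zeta_t=\beta A^{t-1}v$.

Consider the schedule that plans at $0$, and also at $1$ if $\beta=1$. Its deviations are $v$ at time $1$, $\sigma_iv$ on $I_i$, and zero afterwards. By (6), it pays at most $4$ per block in $\Phi$.

Fix the trigger's randomness and the earlier blocks. Charge to $I_i$ the amount $|S\cap I_i|+\sum_{t\in I_i}|d_t|^2$. Let $s_0$ be the trigger's last planning time at or before time $1$. It does not depend on $\beta$.

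The sequences $(D(s_0,t))_{t\in I_i}$ for the two values of $\beta$ differ by $(A^{t-1}v)_{t\in I_i}$, whose squared norm is at least $c_0$. So for at least one value of $\beta$, we have $\sum_{t\in I_i}|D(s_0,t)|^2\ge c_0/4$. For that value there are three cases.

1. The trigger replans in $I_i$. The charge is at least $1$.
2. It keeps the plan from $s_0$ throughout $I_i$. The charge is at least $c_0/4$.
3. It keeps a plan from some $s\in I_l$ with $l<i$. Then $d_t=\sigma_iv-\sigma_lA^{t-s}v$. By (6), the charge is at least $\frac12\sigma_{i-1}^2W(\tau_i)-\sigma_i^2\tau_i\ge c_0/4$.

The expected charge is therefore at least $Nc_0/8$ per block. Averaging over the bits gives a fixed error sequence on which the ratio is $\Omega(N)$. $\square$

### B.3 Proofs for $\mathsf{MPC}_{\rm rand}$ and $\mathsf{MPC}_{\rm res}$

*Proof of Theorem A.6.* Use independent uniform variables $U_t\in[0,1]$, and replan when $U_t\le|d_t|^2$ or the plan expires. At a step without a replan we have $|d_t|<1$, so

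$$\mathbb E\sum_{0<t<T,\ t\notin S}|d_t|^2\le\mathbb E\sum_{0<t<T}\min\{1,|d_t|^2\}\le\mathbb E|S| .$$

By (2) and Lemma A.2, it suffices to show that $\mathbb E|S\cap I|=O(\kappa)$ for each quiet interval $I$.

Call a replan $t\in I$ a *head* if it is the first replan in $I$ or if $U_t\le4a_t$. The expected number of heads is at most $5$. Any other replan $t\in I$ has its predecessor $s$ in $I$. It is not caused by expiry, because $|I|<k$. So (3) gives $U_t\le4\gamma(t-s)a_s$.

For $s\in I$, let $H_s$ be the largest $N$ for which there are times $s=s_0<\dots<s_N$ in $I$ with
$$U_{s_i}\le4\gamma(s_i-s_{i-1})\,a_{s_{i-1}}\qquad(1\le i\le N).$$
A head at $s$ is followed by at most $H_s$ consecutive non-heads. The variable $H_s$ depends only on $(U_t)_{t>s}$, whereas the event that $s$ is a head depends only on $(U_t)_{t\le s}$. Therefore

$$\mathbb E|S\cap I|\le5\max_{s\in I}(1+\mathbb EH_s).$$

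Since $\sum_{t\in I}a_t\le1$, we have $\sum_{s_1<\dots<s_{N-1}}a_{s_0}a_{s_1}\cdots a_{s_{N-1}}\le1/(N-1)!$. There are at most $k$ choices of $s_N$. A union bound gives

$$\Pr(H_s\ge N)\le\frac{k\,4^N\Gamma_N}{(N-1)!}\le k\,\Gamma_N\Big(\frac{8e}{N}\Big)^N .$$

If $\rho\ge1$, apply Lemma A.4 with $C_0=8e$ and $N=\lceil C_1\kappa\rceil$. The probability is at most $1/k$. As $H_s\le k$, we get $\mathbb EH_s\le N+1$.

If $\rho<1$, sum over $s_N$ using $\sum_j\gamma(j)<\infty$ instead. This gives $\Pr(H_s\ge N)\le C^N/(N-1)!$, so $\mathbb EH_s=O(1)$. $\square$

*Proof of Theorem A.7.* Replanning at closing steps keeps all gaps at most $k$. By Lemma A.3, the steps without a replan contribute at most $3\kappa$ per epoch to (2). It remains to show that each epoch has $O(\kappa)$ interior replans.

Let $s<t$ be consecutive interior replans of one epoch, and put $\Delta=V_t-V_s$. By (1),
$$d_t=e_t-A^{t-s}\big(e_s-A^{s-1}(\theta_t-\theta_s)\big).$$
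By (4), $|A^{s-1}(\theta_t-\theta_s)|^2\le\eta_s\Delta$. The Cauchy–Schwarz inequality gives

$$\big(|e_s|+\sqrt{\eta_s\Delta}\big)^2\le(|e_s|^2+\eta_s/\Lambda)(1+\Lambda\Delta)\le b_s\exp(\Lambda\Delta).$$

The trigger fired at $t$, so $\kappa b_t<|d_t|^2\le2b_t+2\gamma(t-s)b_s\exp(\Lambda\Delta)$. Since $\kappa\ge4$,

$$\frac\kappa4\le\gamma(t-s)\,\frac{b_s}{b_t}\,\exp(\Lambda\Delta).$$

Suppose the epoch has $N+1$ interior replans, and multiply these $N$ inequalities. The ratios telescope to at most $3k$, because $1/k\le b_j\le3$. The increments $\Delta$ sum to at most $1$. Hence
$$(\kappa/4)^N\le3k\,e^{\Lambda}\,\Gamma_N\le e^{4\Lambda}\Gamma_N .$$
Lemma A.4 with $C_0=4$ gives $N<C_1\kappa$. $\square$

### B.4 Proofs for $\mathsf{MPC}_k^m$, $\mathsf{MPC}_{k,\epsilon}$ and $\mathsf{MPC}_{AR}$

*Proof of Theorem A.8.* We have $|S|=\lceil T/m\rceil\le2(k/m)\Phi^*$. By (1) and Young's inequality, $\|d\|\le\|w\|\sum_{j<m}\|A^j\|$. With (2), this gives

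$$\mathrm{CR}(\mathsf{MPC}_k^m)\lesssim\frac km+\Big(\sum_{j<m}\|A^j\|\Big)^2 .$$

For $\rho<1$ take $m=k$. For $\rho>1$ take $m=\lfloor\log k/(4\log\|A\|)\rfloor$. Both choices give $O(\kappa)$, which matches Theorem A.5. For $\rho=1$ the bound is $O(k/m+m^{2r})$.

For the lower bound at $\rho=1$, the instance $w=0$, $T=k$ gives ratio at least $k/m$. This suffices if $m<2r$. Otherwise take $T=m$ and $w_t=\operatorname{Re}(\lambda^th)$, with $\lambda$ and $h$ from Section B.2. The coordinate of $d_t$ along $(A-\lambda I)^{r-1}h$ has modulus at least
$$\frac12\sum_{j<t}\binom j{r-1}=\frac12\binom tr .$$
Thus $\Phi(S)\gtrsim m^{2r+1}$. Replanning at every step has $\Phi=m+\|w\|^2=O(m)$, so the ratio is $\Omega(m^{2r})$. $\square$

*Proof of Theorem A.9.* **Upper bound.** Let $\rho\ge1$, and take $\epsilon^2=1/m$ for a positive integer $m$. The steps without a replan contribute at most $T/m\le(k/m)\Phi^*$ to (2).

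Put $\bar\gamma=\max_{0\le j\le m}\gamma(j)\ge1$. By (3), consecutive replans $s<t$ in a quiet interval satisfy at least one of
$$t-s>m,\qquad a_t>\frac1{4m},\qquad a_s>\frac1{4m\bar\gamma}.$$
These occur at most $k/m$, $4m$ and $4m\bar\gamma$ times, respectively. Hence $\mathrm{CR}\lesssim k/m+m\bar\gamma$. Take $m=\lfloor k^{1/(2r)}\rfloor$ if $\rho=1$, and $m=\lfloor\log k/(4\log\|A\|)\rfloor$ if $\rho>1$.

If $\rho<1$, take $\epsilon=1$. Then $\|d\|\lesssim\|w\|$ and $|S|\le1+T/k+\|d\|^2$, so $\mathrm{CR}=O(1)$.

**Lower bound for monotone triggers.** Let $m=\lfloor k^{1/(2r)}\rfloor$ and $\sigma^2=m^{1-2r}$. The trigger is deterministic, so we can build the errors by simulating it. We use blocks of length $2k$ that begin and end with $z=0$, and shift time so that the current block starts at $0$.

Keep $z_t=0$ until the first time $t_1\in[1,k]$ at which the trigger would replan on seeing $z_t=0$. Such a time exists because plans expire. For each $t\in I=[t_1,t_1+k-2]$, test the tentative value $z_t=0$, and let $\tilde d$ be the resulting deviation.

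- If the trigger would not replan, keep $z_t=0$.
- Otherwise set $z_t=\pm\sigma v$, choosing the sign so that $\langle z_t,\tilde d\rangle\ge0$.

After $I$, set $z_t=0$.

In the second case the trigger still replans. Indeed,

$$|d_t|^2\ge|\tilde d|^2+\sigma^2, \tag{7}$$

and $|w_{t-1}|$ does not decrease. To see the latter, note that $w_{t-1}=d_t$ if $t-1\in S$. If $t-1\notin S$, then $z_{t-1}=0$, so the tentative error was zero.

Thus $t_1\in S$, every replan $s\in I$ has $z_s=\pm\sigma v$, and every other step of $I$ has $z_t=0$. Let $N=|S\cap I|$. Any $m$ consecutive steps of $I$ either contain a replan or have total squared deviation at least $\sigma^2W(m)\gtrsim1$. So the trigger pays $\Omega(k/m+N)$ in this block.

The schedule $\{0,\,t_1-1,\,t_1+k-1\}$ has all gaps at most $k$ and plans only when $z=0$. Its deviations equal $z_t$, so it pays at most $3+\sigma^2N$. Summing over blocks, the ratio is
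$$\Omega(\min\{k/m,\ \sigma^{-2}\})=\Omega(k^{1-1/(2r)}).$$

**AdaReP with its empirical estimator.** We only need to check that perturbing $z_t$ never cancels a replan. This is clear at expiry. For fixed $k$ and $T$, the construction has finitely many possible trajectories and tentative observations, and this finite set does not depend on $\bar u$. So for any $\nu>0$, taking $|\bar u|$ large makes $0\le\widehat L_t\le\nu$ on all of them.

Suppose $|\tilde d|$ exceeds the tentative threshold. The perturbation does not decrease $\delta_t$, so the new threshold is below $e^{\alpha_L\nu}|\tilde d|$. For small $\nu$, this is below $\sqrt{|\tilde d|^2+\sigma^2}$ for each of the finitely many values of $\tilde d$. By (7), the replan still occurs. $\square$

### B.5 Proof for General Planners

*Proof of Theorem A.10.* **Upper bound.** Let $\xi_t=x_t-y_t$, where $y$ is the plan that supplies $u_t$. Then
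$$u_t=-K(x_t-\xi_t),\qquad x_{t+1}=Fx_t+BK\xi_t+w_t .$$
Since $F$ is stable, $\mathrm{cost}\lesssim\|\xi\|^2+\|w\|^2$. At time $0$ and at closing steps, $\xi_t=0$.

Consider a plan made at an interior step $s$ and last used at step $t$, which is also interior. Along it, $\xi_j=z_j-A^{j-1}\theta_s$. Using (5) at index $t$, then $G_t\preceq MG_s$ and (4),

$$\sum_{j=s}^t|\xi_j|^2=|e_s|^2+\mathcal L_t(\theta_s)-V_s\le|e_s|^2+(1+M)(V_t-V_s).$$

Each epoch therefore contributes at most $M+2$ to $\|\xi\|^2$.

If $G_j\succeq G_s$ and $G_j\not\preceq MG_s$, then $\det G_j>M\det G_s$. So an epoch has at most
$$2+\frac{\log\det G_k}{\log M}=O\Big(\frac{\log k}{\log\log k}\Big)$$
plans. Lemma A.3 and (2) complete the upper bound.

**Lower bound.** We adapt the hierarchical construction of Fotakis (2008). Let $v'\neq0$ be the real part of an eigenvector whose eigenvalue has modulus one, so that $|A^tv'|\asymp1$ for all $t\ge0$. Set
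$$N=\Big\lfloor\frac{\log k}{3\log\log k}\Big\rfloor,\qquad\tau_i=2^NN^i,\qquad\sigma_i=\tau_i^{-1/2}.$$
A block consists of $2^N$ initial steps followed by windows $I_1,\dots,I_N$ of lengths $\tau_i$. Its length is at most $k$. Within the block, prescribe $D(0,t)=\phi_tA^tv'$ for scalars $\phi_t$.

During the initial steps, $\phi_t$ runs through all $2^N$ sums $\sum_i\pm\sigma_i$ in a fixed order. Then draw independent uniform signs $\beta_1,\dots,\beta_N$, and set $\phi_t=\sum_{l\le i}\beta_l\sigma_l$ on $I_i$.

In hindsight, plan at time $0$ and at the initial step where $\phi_t=\sum_{l\le N}\beta_l\sigma_l$. The squared deviations total $O(2^N\sigma_1^2)=O(1/N)$ on the initial steps. They total $O(\tau_i\sigma_{i+1}^2)=O(1/N)$ on each $I_i$ with $i<N$, and vanish on $I_N$. By Lemma A.1, this schedule has $J=O(1)$ per block.

Now fix the planner's randomness, the earlier blocks and $\beta_1,\dots,\beta_{i-1}$. Suppose that it does not replan in $I_i$ for either value of $\beta_i$. Then its inputs agree in the two cases, and its states differ by $2\sigma_iA^tv'$ throughout $I_i$. For one of the two values,
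$$\sum_{t\in I_i}|x_t|^2\gtrsim\tau_i\sigma_i^2=1 .$$
Each window therefore contributes $\Omega(1)$ to $\mathbb EJ$, through either a replan or the state cost. Averaging over the signs gives a fixed error sequence with ratio $\Omega(N)$. $\square$

## C Limitations

The results concern unconstrained time-invariant linear systems, an exact planner, and additive errors that do not depend on the inputs. They are worst-case orders in $k$ with system-dependent constants. They do not contradict the savings reported for AdaReP at short horizons, and we ran no experiments.

For AdaReP with $\alpha_L>0$ and its empirical estimator, the lower bound uses a large operating input $\bar u$. We have not proved it for each fixed $\bar u$. The optimal ratio for general planners when $\rho>1$, and the extension to nonlinear world models, are not settled here.
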